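# Probabilistic Constraints with Integer Log-Concave Factors Are Convex up to a Polylogarithmic Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider probabilistic constraints with right hand side $\xi=B\eta$. The matrix $B$ is arbitrary, with $s$ rows and entries bounded by $\Delta$, and $\eta$ has independent integer components with log-concave probabilities. We prove a discrete counterpart of Prékopa's theorem: for every $\delta\in(0,1)$ the distribution function of $\xi$ agrees with a log-concave one, up to $\delta$ in the value and $O(\Delta\log^8(2s/\delta))$ in the argument. The bound involves neither the number of factors nor their variances. Consequently, every convex combination of $p$-efficient points regains the level $p$ after the addition of a margin. In units of $\Delta$, this margin is polylogarithmic in $s$, in $1/(p(1-p))$ and in the largest standard deviation of the components of $\xi$. This bounds the gap of the Lagrangian relaxation. We also show that a margin of order $\sqrt{\log s}$ may be necessary.

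## 1 Introduction

Let $\xi$ be a random vector in $\mathbb R^s$ with distribution function $F$, and let $p\in(0,1)$. We study the problem

$$
\begin{array}{rl}\min & c^Tx\\ \text{subject to} & \mathbb P(Tx\ge \xi)\ge p,\\ & Ax\ge b,\quad x\ge 0.\end{array}\tag{1.1}
$$

Its probabilistic constraint requires that $Tx$ belong to

$$\mathcal Z_p=\{z\in\mathbb R^s: F(z)\ge p\}.$$

Dependence among the components of $\xi$ often comes from common factors: $\xi=B\eta$, where $\eta_1,\dots,\eta_N$ are independent. For example, $\eta_j$ may be the demand on a route and $\xi_i$ the load of an arc, or $\eta_j$ the demand for a product and $\xi_i$ the demand for a part. If the factors have log-concave densities, Prékopa's theorem [18] makes $F$ log-concave and (1.1) convex, whatever the matrix $B$. Our question is what remains of this fact for integer factors.

For integer $\xi$, the set $\mathcal Z_p$ is described by its minimal elements, the $p$-efficient points of [19]. Dentcheva, Prékopa and Ruszczyński [8] showed that the Lagrangian relaxation of (1.1) replaces $\mathcal Z_p$ by its convex hull, and they developed a cone generation method for the relaxed problem. They also introduced a discrete concavity property of $F$ in order to recover $\mathcal Z_p$ from the convex hull. Their sufficient conditions for this property assume independent components of $\xi$, and they give no estimate of the duality gap.

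Several related results are known. Barvinok [2] proved log-concavity of the number of integer flows up to a correction factor. Leake and Mohammadi Yekta [11] proved exact log-concavity along lines for the lattice point counts of unimodular systems. The discrete Prékopa–Leindler inequalities of [9, 10] round every factor, and such rounding may move $B\eta$ by the largest absolute row sum of $B$, which grows with $N$.

Another possibility is normal approximation. Zaitsev's estimates [20] have errors polynomial in $s$. Errors polylogarithmic in $s$ appear in [5, 17], and sharp or nearly sharp rates for arbitrary covariances were recently obtained in [1, 6, 12]. Normal approximation, however, pays for the size of the summands. A single factor uniform on $\{0,\dots,K\}$ has quantiles at distance of order $K$ from the normal ones.

We show that neither the number nor the size of the factors has to be paid for. Suppose that the factors are independent, integer and log-concave, and that $|B_{ij}|\le\Delta$. For every $\delta\in(0,1)$ we construct a vector $\zeta$ with independent log-concave components such that

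$$
\mathbb P(B\zeta\le z-\mu\mathbb 1)-\delta\ \le\ F(z)\ \le\ \mathbb P(B\zeta\le z+\mu\mathbb 1)+\delta
\qquad\text{for all } z\in\mathbb R^s,
$$

where $\mu=C\Delta\log^8(2s/\delta)$ (Theorem 5.2). The loss $\delta$ can be removed from the corresponding statement about $\mathcal Z_p$ if the standard deviations are admitted under the logarithm (Theorem 6.1). Thus (1.1) lies between two convex problems of the classical type, and the relaxation of [8] is exact up to a polylogarithmic number of units in each constraint. Some growth of the margin with $s$ is unavoidable (Proposition 7.1). The constant $C$ is absolute; we have not tried to make it, or the exponent 8, small.

For uniformly bounded factors $\zeta$ may be taken normal. The estimate is then close to the results of [1, 6, 12], and we claim no advance in that case. The new point is the treatment of factors of arbitrary shape and scale. We find normal components at all scales inside a log-concave law (Section 4), and we use them through a relative bound for normal measures restricted to polyhedra (Section 3). The factors are exchanged by a Lindeberg-type interpolation, with the smooth maximum used in [5].

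We write $\mathbb 1$ for the vector of ones, $\operatorname{co}$ for the convex hull and $|\cdot|$ for the Euclidean norm. Vector inequalities are coordinate-wise. The letters $C,c$ in estimates denote positive absolute constants. We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The letter $g$ denotes a standard normal variable or vector, independent of everything else, and $\partial_a$ is the derivative in the direction $a$.

## 2 Log-Concave Factors

A real random variable is called *log-concave* if it is constant or has a log-concave density. An integer random variable with probabilities $p_k$ is called *discrete log-concave* if its support is an interval of integers and $p_k^2\ge p_{k-1}p_{k+1}$. Poisson, binomial, hypergeometric, geometric and discrete uniform variables are examples.

We use the following classical facts. Marginals of log-concave functions are log-concave [18]. Hence sums of independent log-concave variables are log-concave, and $B\zeta$ has a log-concave distribution function whenever $\zeta$ has independent log-concave components. A log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$ [13, Lemma 5.5].

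**Definition 2.1.** *A random variable $\eta$ is* log-concave up to one unit *if it can be defined together with a log-concave variable $\eta^0$ so that $|\eta-\eta^0|\le1$.*

**Lemma 2.2.** *Every discrete log-concave variable is log-concave up to one unit.*

**Proof.** We may assume that $\eta$ is not constant. Let $\eta^0$ have density proportional to $p_k^{1-t}p_{k+1}^t$ at the point $k+t$, $0<t<1$. This density is log-concave. Put $p_k'=\mathbb P(\lfloor\eta^0\rfloor=k)$. For $k$ in the support of $\eta$, and with a constant $\beta>0$,

$$
\frac{p'_k}{p_k}=\beta\int_0^1\Big(\frac{p_{k+1}}{p_k}\Big)^tdt,\qquad
\frac{p'_{k-1}}{p_k}=\beta\int_0^1\Big(\frac{p_{k-1}}{p_k}\Big)^{1-t}dt .
$$

The first ratio is nonincreasing in $k$ and the second is nondecreasing. Therefore $\eta$ lies between $\lfloor\eta^0\rfloor$ and $\lfloor\eta^0\rfloor+1$ in the stochastic order. Under the quantile coupling these inequalities hold almost surely, so $|\eta-\eta^0|\le1$. □

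**Lemma 2.3.** *Let $\eta$ be log-concave up to one unit, with mean $a$ and variance $\rho^2$. Then*

$$\mathbb P\big(|\eta-a|>3t(1+\rho)\big)\le\min(1,\rho^2)\,e^{1-t},\qquad t\ge1.$$

**Proof.** Put $d=3\rho+2$ and $\beta=\mathbb P(|\eta^0-a|>d)$. Chebyshev's inequality for $\eta$ gives $\beta\le\rho^2/(3\rho+1)^2\le\min(1/9,\rho^2)$. Borell's lemma [3] states that

$$\mathbb P(|\eta^0-a|>td)\le\beta\Big(\frac{\beta}{1-\beta}\Big)^{(t-1)/2}.$$

The right hand side is at most $\beta e^{1-t}$. Finally, $|\eta-a|>t(d+1)$ implies $|\eta^0-a|>td$. □

Our standing assumption covers discrete log-concave factors, and also factors on non-uniform grids.

**Assumption 2.4.** *We have $\xi=B\eta$, where $B$ is a real $s\times N$ matrix with $|B_{ij}|\le\Delta$, $\Delta>0$. The variables $\eta_1,\dots,\eta_N$ are independent and log-concave up to one unit.*

## 3 Normal Measures Restricted to Polyhedra

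Let $K\subset\mathbb R^N$ be a polyhedron defined by $M$ inequalities, and put $\ell=1+\log M$. If $\mathbb P(g\in K)$ is not small, conditioning on $K$ decreases $\mathbb E|g|^2$ by $O(\ell)$. This is the bound on the total convex influence in [7], a relative of Nazarov's inequality [16]. We need a version which remains useful when the probability of $K$ is very small.

Let $e(y)=y-\operatorname{proj}_K(y)$. This map is Lipschitz and piecewise affine. Almost everywhere its Jacobian is the orthogonal projector onto the span of the normals which are active at $\operatorname{proj}_K(y)$, and $e(y)$ belongs to that span. We denote the dimension of the span by $n(y)$. The use of $n=\operatorname{div}e$ in normal integration by parts is familiar from [15].

**Lemma 3.1.** *Suppose that $\mathbb P(g\in K)\ge e^{-H}$. For $1\le\lambda\le1+1/\ell$,*

$$\mathbb E|e(\lambda g)|^2\lesssim 1+H,\qquad \mathbb E\,n(\lambda g)\lesssim\ell(1+H).$$

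**Proof.** Put $Q(\lambda)=\mathbb E|e(\lambda g)|^2$ and $\bar n=\mathbb E\,n(\lambda g)$. Since $\nabla|e|^2=2e$, integration by parts gives

$$Q'(\lambda)=2\,\mathbb E\,g^Te(\lambda g)=2\lambda\bar n.\tag{3.1}$$

For a set $J$ of constraints, let $\Pi_J$ be the projector onto the span of their normals. We have $\mathbb E\exp(|\Pi_Jg|^2/4)\le2^{|J|/2}$. By Jensen's inequality,

$$\mathbb E\max_J\big(|\Pi_Jg|^2-8\ell|J|\big)\le4\log\big(1+\sqrt2e^{-2\ell}\big)^M\le4 .$$

Choose $J=J(g)$ to index a basis of the active normals, so that $|J|=n(\lambda g)$. Then $g^Te(\lambda g)\le|\Pi_Jg|\,|e(\lambda g)|$, and the Cauchy–Schwarz inequality yields $\bar n^2\le Q(8\ell\bar n+4)$. Hence

$$\bar n\le 8\ell Q+2\sqrt Q\le9\ell(Q+1).$$

By (3.1), $Q'\le36\ell(Q+1)$ on our interval, and so $Q(\lambda)+1\lesssim Q(1)+1$. Maurey's inequality [14] states that $\mathbb E\exp(|e(g)|^2/4)\le1/\mathbb P(g\in K)$. Thus $Q(1)\le4H$, and both assertions follow. □

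**Lemma 3.2.** *Let $U:\mathbb R^N\to[0,\infty)$ be smooth, convex and Lipschitz with constant $\Gamma$. Suppose that $U_0\le U\le U_0+\kappa$, where $U_0$ is a maximum of $M$ affine functions. Put $H=-\log\mathbb Ee^{-U(g)}$, and let $\nu$ be the probability measure with density $e^{H-U}$ with respect to the standard normal law. Then*

$$\sum_{j=1}^N\big|\mathbb E_\nu g_j^2-1\big|\lesssim\ell\kappa+\ell^2(1+H)\log(2+\Gamma).$$

**Proof.** Let $m=\mathbb E_\nu g$. Jensen's inequality, applied to $e^U$ and to $e^{m^Tg}$, gives $\mathbb E_\nu U\le H$ and $|m|^2\le2H$. By the Brascamp–Lieb variance inequality [4], every $g_j$ has variance at most 1 under $\nu$. Therefore $|\mathbb E_\nu g_j^2-1|\le2m_j^2+1-\mathbb E_\nu g_j^2$, and

$$\sum_j|\mathbb E_\nu g_j^2-1|\le4H+N-\mathbb E_\nu|g|^2.\tag{3.2}$$

The function $(\theta,y)\mapsto\theta U(y/\theta)$ is convex for $\theta>0$. By Prékopa's theorem,

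$$\Psi(\theta)=-\log\mathbb E\exp(-\theta U(g/\theta))$$

is convex. We have $\Psi(1)=H\ge 0$, and integration by parts gives

$$\Psi'(1)=\mathbb E_\nu(U-g^T\nabla U)=\mathbb E_\nu U-(N-\mathbb E_\nu|g|^2).$$

Put $\lambda=1+1/\ell$. Convexity implies $-\Psi'(1)\le(\ell+1)\Psi(1/\lambda)$. Since $U\ge0$, we obtain

$$N-\mathbb E_\nu|g|^2\le H-(\ell+1)\log\mathbb Ee^{-U(\lambda g)}.\tag{3.3}$$

To estimate the last term, take $K=\{U_0\le H+1\}$. As $e^{-H}\le\mathbb P(g\in K)+e^{-H-1}$, Lemma 3.1 applies with $H+1$ in place of $H$. Let $\vartheta=1/(2+\Gamma)$ and define

$$\Theta(y)=y-\frac{1-\vartheta}{\lambda}\,e(\lambda y).$$

We have $\lambda\Theta(y)=\operatorname{proj}_K(\lambda y)+\vartheta e(\lambda y)$. Hence $\Theta$ is strongly monotone, and therefore injective. Its Jacobian determinant is $\vartheta^{n(\lambda y)}$, and

$$U(\lambda\Theta(y))\le H+1+\kappa+|e(\lambda y)|.$$

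By (3.1), $\mathbb E\,g^Te(\lambda g)\ge0$, so $\mathbb E(|\Theta(g)|^2-|g|^2)\le\mathbb E|e(\lambda g)|^2$. A change of variables followed by Jensen's inequality now gives

$$
\begin{aligned}
-\log\mathbb Ee^{-U(\lambda g)}&\le\mathbb E\Big[U(\lambda\Theta(g))+\frac{|\Theta(g)|^2-|g|^2}{2}+n(\lambda g)\log\frac1\vartheta\Big]\\
&\lesssim\kappa+\ell(1+H)\log(2+\Gamma).
\end{aligned}
$$

It remains to substitute this into (3.3) and (3.2). □

We apply the lemma to a smooth version of the indicator of the negative orthant. For $x\in\mathbb R^s$ put $x_0=0$ and

$$\pi_i(x)=\frac{e^{x_i}}{\sum_{r=0}^se^{x_r}},\qquad f=\pi_0,\qquad h=-\partial_{\mathbb 1}f=\pi_0(1-\pi_0).$$

All derivatives of $f$ are bounded, and $|\partial_a^kf|\lesssim\|a\|_\infty^k$ for $k\le3$.

**Proposition 3.3.** *Let $0<\varepsilon\le1/(3s)$ and $L=\log(1/\varepsilon)$. Let $a_1,\dots,a_N\in\mathbb R^s$ satisfy $\|a_j\|_\infty\le\alpha\le1$, and let $V_j\ge0$ satisfy $\sum_jV_j\le\varepsilon^{-2}$. Put $G=\sum_j\sqrt{V_j}\,g_ja_j$ and $u(x)=\mathbb Ef(x+G)$. Then, for every $x$,*

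$$\sum_{j=1}^NV_j\max_{\|w\|_\infty\le1/3}\big|\partial_{a_j}^3u(x+w)\big|\lesssim\alpha L^4\big(\mathbb Eh(x+G)+\varepsilon\big).$$

**Proof.** For $I=(i_1,\dots,i_k)\in\{1,\dots,s\}^k$ let $f_I=\pi_0\pi_{i_1}\cdots\pi_{i_k}$ and $u_I(x)=\mathbb Ef_I(x+G)$. If $\|w\|_\infty\le1/3$, then $|e^{w_i}-1|\le1/2$, and

$$f(x+w)=\frac{\pi_0(x)}{1+\sum_{i=1}^s\pi_i(x)(e^{w_i}-1)}=\sum_{k\ge0}(-1)^k\sum_{I}f_I(x)\prod_{r=1}^k(e^{w_{i_r}}-1).$$

We differentiate in the direction $a_j$, once with respect to $w$ and twice with respect to $x$, and then average over $G$. Termwise differentiation is allowed, because the first two derivatives of the $f_I$ of order $k$ have absolute sums $O(k^2)$. We obtain

$$\max_w|\partial^3_{a_j}u(x+w)|\le3\alpha\sum_{k\ge1}k2^{-k}\sum_I|\partial_{a_j}^2u_I(x)|.\tag{3.4}$$

Fix $I$ and $x$. With $y=x+G$ and $y_0=0$, define the following function of $g$:

$$U(g)=-\log f_I(y)=(k+1)\log\sum_{i=0}^se^{y_i}-\sum_{r=1}^ky_{i_r}.$$

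It is convex and nonnegative, and its Lipschitz constant is at most $(2k+1)/\varepsilon$. Replacing the logarithm of the sum by $\max_iy_i$, we see that Lemma 3.2 applies with $M=s+1$, $\kappa=(k+1)\log(s+1)$ and $H=-\log u_I(x)$. Integration by parts gives $V_j\partial^2_{a_j}u_I(x)=u_I(x)(\mathbb E_\nu g_j^2-1)$. Consequently,

$$\sum_jV_j|\partial_{a_j}^2u_I(x)|\lesssim kL^3u_I(x)\Big(1+\log\frac1{u_I(x)}\Big).$$

We use the inequality $t\log(1/t)\le t\log(1/\beta)+\beta$ with $\beta=\varepsilon s^{-k}$, and the fact that $\sum_If_I=\pi_0(1-\pi_0)^k\le h$. The sum of the last estimate over $I$ is then $\lesssim k^2L^4(\mathbb Eh(x+G)+\varepsilon)$. Together with (3.4), this proves the assertion. □

## 4 Replacing One Factor

In Proposition 3.3 every direction is weighted by the variance of a normal component. We therefore want to replace a factor by a log-concave variable which contains enough normal components to pay for the error of the replacement. Let $P_v\varphi(y)=\mathbb E\varphi(y+\sqrt v\,g)$.

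**Proposition 4.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<\varepsilon\le1/3$ and $L=\log(1/\varepsilon)$. Let $\eta$ be log-concave up to one unit, with variance $\rho^2\le1/\varepsilon$. Then there exist a log-concave variable $\zeta$ with the same mean and variance as $\eta$, and a random pair $(Y,V)$ with $0\le V\lesssim\rho^2$, such that:*

*(i) the total variation distance between $\zeta$ and $Y+\sqrt V g$ is $\lesssim\varepsilon\rho^2$;*

*(ii) for every smooth $\varphi$ with bounded derivatives and $|\varphi'''|\le1$,*

$$|\mathbb E\varphi(\eta)-\mathbb E\varphi(\zeta)|\lesssim L^3\,\mathbb E\Big[V\max_{|t|\le C_1L^3}\big|(P_V\varphi)'''(Y+t)\big|\Big]+\sqrt\varepsilon\,\rho^2 .$$

**Proof.** We may assume $\rho>0$. Put $a=\mathbb E\eta$, $R=100L$ and $\Lambda(\varphi)=\mathbb E\varphi(\eta)-\mathbb E\varphi(\zeta)$, with $\zeta$ still to be defined. For $\bar v>0$ the heat equation gives

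$$\varphi=P_{\bar v}\varphi-\frac12\int_0^{\bar v}(P_v\varphi)''\,dv.\tag{4.1}$$

Let $\chi_{\bar v}$ be the probability measure which has mass $1/2$ at $\bar v$ and density $1/(2Lv)$ on $[\varepsilon\bar v,\bar v)$. Note that $|(P_v\varphi)'''|\le1$ for all $v$. We consider two cases.

*Case 1: $\rho\le R^2+1$.* Let $\zeta$ be normal with mean $a$ and variance $\rho^2$. Let $V$ have the law $\chi_{\rho^2}$, and, given $V$, let $Y$ be normal with mean $a$ and variance $\rho^2-V$. Then $Y+\sqrt Vg$ has the law of $\zeta$, which proves (i).

Put $t_0=6L(1+\rho)\lesssim L^3$ and $m(v)=\max_{|t|\le t_0}|(P_v\varphi)'''(a+t)|$. By Lemma 2.3, for $X=\eta$ and for $X=\zeta$,

$$\mathbb E\big[(1+|X-a|^3);\ |X-a|>t_0\big]\lesssim\varepsilon\rho^2 .$$

The functional $\Lambda$ vanishes on quadratic polynomials. Taylor's formula at $a$ therefore gives

$$|\Lambda(P_{\rho^2}\varphi)|\lesssim t_0\rho^2m(\rho^2)+\varepsilon\rho^2,\qquad |\Lambda((P_v\varphi)'')|\lesssim\rho\,m(v)+\varepsilon\rho^2 .$$

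We apply (4.1) with $\bar v=\rho^2$, using $m(v)\le1$ for $v<\varepsilon\rho^2$. This yields

$$|\Lambda(\varphi)|\lesssim(t_0+\rho L)\,\mathbb E[Vm(V)]+\varepsilon(\rho^2+\rho^3+\rho^4).$$

Given $V$, the event $|Y-a|\le t_0$ has probability at least $1/2$. On this event $m(V)\le\max_{|t|\le2t_0}|(P_V\varphi)'''(Y+t)|$. Since $\rho\lesssim L^2$, assertion (ii) follows.

*Case 2: $\rho>R^2+1$.* We proceed in four steps.

**Step 1: The variable $\zeta$.** Let $\eta^0$ be as in Definition 2.1, and let $E$ be independent of $(\eta,\eta^0)$, with density $e^{-|t|}/2$. The variable $\eta^1=\eta^0+RE$ has the log-concave density

$$q^1(y)=\frac1{2R}\,\mathbb Ee^{-|y-\eta^0|/R},$$

and $\log q^1$ is Lipschitz with constant $1/R$. If $y$ lies between $\eta$ and $\eta^1$, then $R|E|\ge|y-\eta^0|-1$. Hence

$$|\mathbb P(\eta\le y)-\mathbb P(\eta^1\le y)|\le2eR\,q^1(y).$$

The mean $a_1$ and the standard deviation $\rho_1$ of $\eta^1$ satisfy $|a_1-a|\le1$ and $|\rho_1-\rho|\le1+R^2/(\rho-1)\le2$. Define

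$$\zeta=a+\frac\rho{\rho_1}(\eta^1-a_1).$$

Let $q$ and $\Phi$ be the density and the distribution function of $\zeta$. We have $\Phi(y)=\mathbb P(\eta^1\le y^*)$, where $y^*=a_1+(\rho_1/\rho)(y-a)$. If $|y-a|\le R\rho$, then $|y^*-y|\le3R$. The Lipschitz property of $\log q^1$ now shows that the function $W(y)=\mathbb P(\eta\le y)-\Phi(y)$ satisfies

$$|W(y)|\lesssim R\,q(y)\qquad\text{for }|y-a|\le R\rho.\tag{4.2}$$

The function $\log q$ is Lipschitz with constant $2/R$. Moreover, Lemma 2.3 applies to both $X=\eta$ and $X=\zeta$. Thus

$$\min(\Phi,1-\Phi)\ge Rq/2,\qquad \mathbb P(|X-a|>t\rho)\le e^{1-t/6}\quad(t\ge0).\tag{4.3}$$

Put

$$w(y)=\tfrac12\big[\mathbb E(y-\eta)_+^2-\mathbb E(y-\zeta)_+^2\big]=-\tfrac12\big[\mathbb E(\eta-y)_+^2-\mathbb E(\zeta-y)_+^2\big].$$

The two expressions agree because the first two moments agree. We have $w''=W$ almost everywhere, $w$ and $w'$ vanish at both infinities, and

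$$\Lambda(\varphi)=-\int w\,\varphi'''\,dy.$$

**Step 2: Dyadic quantile intervals.** For $k\in\mathbb Z$ let $p_k=2^{-|k|}$. Define $y_k$ by $\Phi(y_k)=p_k/2$ if $k\le0$, and by $1-\Phi(y_k)=p_k/2$ if $k\ge0$. Put

$$q_k=q(y_k),\qquad r_k=p_k/q_k,\qquad I_k=[y_{k-1},y_{k+1}],\qquad I_k^+=[y_{k-2},y_{k+2}].$$

The function $q\circ\Phi^{-1}$ is positive and concave on $(0,1)$. Therefore, for all $y,y'$,

$$q(y')\ge q(y)\min\Big(\frac{\Phi(y')}{\Phi(y)},\frac{1-\Phi(y')}{1-\Phi(y)}\Big).$$

It follows that $q_k/4\le q\le4q_k$ on $I_k^+$, and that each of the four intervals $[y_i,y_{i+1}]\subset I_k^+$ has length $\asymp r_k$. It also follows that $q_k\ge(p_k/2)\sup q$, and $\sup q\gtrsim1/\rho$ by Chebyshev's inequality. Together with (4.3), this gives $R\le r_k\lesssim\rho$.

Let $k_0=\lceil10L\rceil$, so that $\varepsilon^7/2\le2^{-k_0}\le\varepsilon^6$. By (4.3), $|y_k-a|\le R\rho$ for $|k|\le k_0$. We claim that for $|k|<k_0$, on $I_k$,

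$$|w''|\lesssim Rq_k,\qquad|w'|\lesssim Rq_kr_k,\qquad|w|\lesssim Rq_kr_k^2.\tag{4.4}$$

The first bound is (4.2). For $k\le0$ we integrate $W$ from $-\infty$, using (4.3) to the left of $a-R\rho$ and (4.2) afterwards. We get

$$|w'(y)|\lesssim R\Phi(y)+\rho\varepsilon^{16},\qquad|w(y)|\lesssim R\int_{-\infty}^y\Phi\,dt+R\rho^2\varepsilon^{16}.$$

Here $\Phi(y)\lesssim p_k=q_kr_k$, and $\int_{-\infty}^y\Phi\,dt\le\Phi(y)^2/q(y)$ by the log-concavity of $\Phi$. The terms with $\varepsilon^{16}$ are absorbed, because $\rho^2\le1/\varepsilon$, $p_k\ge\varepsilon^7/2$ and $r_k\ge1$. For $k>0$ we integrate from $+\infty$. This proves (4.4).

**Step 3: Decomposition of the error.** Let $\theta_k$ be a smooth function which increases from 0 to 1 on $[y_k,y_{k+1}]$ and is constant on either side, with $|\theta_k'|\lesssim r_k^{-1}$ and $|\theta_k''|\lesssim r_k^{-2}$. For $|k|<k_0$ put

$$w_k=(\theta_{k-1}-\theta_k)w,\qquad\Lambda_k(\varphi)=-\int w_k\varphi'''\,dy .$$

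The function $w_k$ is supported in $I_k$. By (4.4), $|w_k|\lesssim Rq_kr_k^2$ and $|w_k''|\lesssim Rq_k$. For a smooth $\psi$ we obtain, integrating by parts twice in the second estimate,

$$|\Lambda_k(\psi)|\lesssim Rq_kr_k^2\int_{I_k}|\psi'''|\,dy,\qquad|\Lambda_k(\psi'')|\lesssim Rq_k\int_{I_k}|\psi'''|\,dy .$$

Choose $c_1>0$ so that the $c_1r_k$-neighbourhood of $I_k$ lies in $I_k^+$ for all $k$, and put $v_k=c_1^2r_k^2/(2L)$. Formula (4.1) with $\bar v=v_k$ gives

$$|\Lambda_k(\varphi)|\lesssim RL\,q_k\int_{I_k}\int v\,|(P_v\varphi)'''(y)|\,\chi_{v_k}(dv)\,dy+R\varepsilon\rho^2p_k.\tag{4.5}$$

The remainder $w-\sum_kw_k$ is bounded by $|w|$ and vanishes on $[y_{1-k_0},y_{k_0-1}]$. At $y_*=y_{1-k_0}$ we have $\Phi(y_*)\le\varepsilon^6$, and $\mathbb P(\eta\le y_*)\lesssim\varepsilon^6$ by (4.2) and (4.3). The Cauchy–Schwarz inequality and (4.3) give

$$\int_{-\infty}^{y_*}|w|\,dy\le\mathbb E(y_*-\eta)_+^3+\mathbb E(y_*-\zeta)_+^3\lesssim\varepsilon^3(R\rho)^3\lesssim\varepsilon\rho^2 .$$

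The right tail is treated in the same way. Hence

$$\Big|\Lambda(\varphi)-\sum_{|k|<k_0}\Lambda_k(\varphi)\Big|\lesssim\varepsilon\rho^2.\tag{4.6}$$

**Step 4: The pair $(Y,V)$.** Consider the measure

$$\mathcal M(dy,dv)=\frac1{40}\sum_{|k|<k_0}q_k\mathbf 1_{I_k}(y)\,dy\,\chi_{v_k}(dv).$$

Its total mass $\beta$ is at most $1/5$. In the $k$th term restrict $g$ to the event $\sqrt v|g|\le c_1r_k$, whose complement has probability at most $2\varepsilon$. The image of this restricted term under $y+\sqrt vg$ has density at most $q_k/40$ and is supported in $I_k^+$. Every point belongs to at most five of the intervals $I_k^+$. Thus the sum $\tilde q$ of these densities satisfies $\tilde q\le q/2$ and $\beta-2\varepsilon\le\int\tilde q\le\beta$.

With probability $\beta$ we draw $(Y,V)$ from $\mathcal M/\beta$. Otherwise we put $V=0$ and draw $Y$ from the density proportional to $q-\tilde q$. The laws of $Y+\sqrt Vg$ and of $\zeta$ then have a common part of mass at least $1-2\varepsilon$. Since $\rho\ge1$, this proves (i). We also have $V\le\max_kv_k\lesssim\rho^2$. Finally, summing (4.5) and using (4.6), we get

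$$|\Lambda(\varphi)|\lesssim L^2\,\mathbb E\big[V|(P_V\varphi)'''(Y)|\big]+L\varepsilon\rho^2,$$

which implies (ii). □

## 5 A Log-Concave Approximation of the Distribution Function

We now replace all the factors. At first we allow the margin to depend on their total variance.

**Proposition 5.1.** *Let Assumption 2.4 hold with $\Delta=1$, let $S=\sum_j\operatorname{Var}\eta_j$, and let $\delta\in(0,1)$. There exist independent log-concave variables $\zeta_j$, with the same means and variances as the $\eta_j$, such that*

$$\mathbb P(B\zeta\le z-\mu\mathbb 1)-\delta\le F(z)\le\mathbb P(B\zeta\le z+\mu\mathbb 1)+\delta\qquad\text{for all }z\in\mathbb R^s,\tag{5.1}$$

*where $\mu=C\log^8(2(s+S)/\delta)$.*

**Proof.** Put $\varepsilon=c(\delta/(s+S))^2$, with $c$ small, and $L=\log(1/\varepsilon)$. Write $\rho_j^2=\operatorname{Var}\eta_j$. Proposition 4.1 provides $\zeta_j$ and $\omega_j=Y_j+\sqrt{V_j}\,g_j$, which we take independent for different $j$. Let $\tau=3C_1L^3$, and let $a_j$ be the $j$th column of $B/\tau$.

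For $t\in[0,1]$ define, independently for each $j$,

$$(\tilde Y_j,\tilde V_j)=\begin{cases}(Y_j,V_j)&\text{with probability }t,\\(\eta_j,0)&\text{with probability }1-t,\end{cases}
\qquad X_j=\tilde Y_j+\sqrt{\tilde V_j}\,g_j .$$

Fix $z$, and for $y\in\mathbb R$ put

$$\Psi(t,y)=\mathbb Ef\big((BX-z)/\tau-y\mathbb 1\big).$$

This function is a polynomial in $t$ and is smooth in $y$. Its partial derivatives are

$$\Psi_y=\mathbb Eh\big((BX-z)/\tau-y\mathbb 1\big),\qquad\Psi_t=\sum_j\big(\mathbb E\varphi_j(\omega_j)-\mathbb E\varphi_j(\eta_j)\big),$$

where $\varphi_j(r)$ is the expectation defining $\Psi$ with $X_j$ fixed at $r$. The functions $\varphi_j$ and their first three derivatives are bounded by an absolute constant. Equality of the means of $\eta_j$ and $\zeta_j$, together with Proposition 4.1(i), gives the crude estimate

$$|\Psi_t|\lesssim S.\tag{5.2}$$

For a finer estimate we condition on all the pairs $(\tilde Y_i,\tilde V_i)$. The argument of $f$ becomes $x+G$, where

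$$x=(B\tilde Y-z)/\tau-y\mathbb 1,\qquad G=\sum_i\sqrt{\tilde V_i}\,g_ia_i.$$

Let $u$ be the corresponding function from Proposition 3.3. On the event that the first alternative was chosen for $j$, the quantity $(P_{V_j}\varphi_j)'''(Y_j+r)$ is the average of $\partial^3_{a_j}u(x+ra_j)$ over the remaining pairs. This event has probability $t$. Moreover, $\|ra_j\|_\infty\le1/3$ for $|r|\le C_1L^3$. By Proposition 4.1, for $0<t\le1$,

$$\big|\mathbb E\varphi_j(\omega_j)-\mathbb E\varphi_j(\eta_j)\big|\lesssim\frac{L^3}t\,\mathbb E\Big[\tilde V_j\max_{\|w\|_\infty\le1/3}|\partial_{a_j}^3u(x+w)|\Big]+\sqrt\varepsilon\,\rho_j^2 .$$

We have $\sum_j\tilde V_j\le CS\le\varepsilon^{-2}$. Thus we may sum over $j$ and apply Proposition 3.3 with $\alpha=1/\tau$. The result is

$$|\Psi_t|\le\frac\kappa t(\Psi_y+\varepsilon)+C\sqrt\varepsilon\,S,\qquad\kappa=CL^7/\tau.\tag{5.3}$$

Let us differentiate $\Psi$ along the two curves

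$$t\mapsto\big(t,\ y+\kappa\log(t/\varepsilon)\big),\qquad t\mapsto\big(t,\ y+\kappa\log(1/t)\big),\qquad\varepsilon\le t\le1.$$

By (5.3), the derivative is at least $-\kappa\varepsilon/t-C\sqrt\varepsilon S$ along the first curve, and at most $\kappa\varepsilon/t+C\sqrt\varepsilon S$ along the second. We integrate, use (5.2) on $[0,\varepsilon]$, and note that $\kappa L\varepsilon\lesssim\sqrt\varepsilon$. For every $y$ we obtain

$$
\begin{aligned}
\Psi(0,y)&\le\Psi(1,y+\kappa L)+C\sqrt\varepsilon(1+S),\\
\Psi(1,y)&\le\Psi(0,y+\kappa L)+C\sqrt\varepsilon(1+S).
\end{aligned}\tag{5.4}
$$

The definition of $f$ and the inequality $s\le1/\varepsilon$ imply

$$\mathbf 1\{x\le0\}\le f(x-2L\mathbb 1)+\varepsilon,\qquad f(x)\le\mathbf 1\{x\le L\mathbb 1\}+\varepsilon .$$

Put $\mu=\tau(3+\kappa)L\lesssim L^8$. Using (5.4) with $y=2L$, we get, for all $z$,

$$
\begin{aligned}
\mathbb P(B\eta\le z)&\le\mathbb P(B\omega\le z+\mu\mathbb 1)+C\sqrt\varepsilon(1+S),\\
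\mathbb P(B\omega\le z)&\le\mathbb P(B\eta\le z+\mu\mathbb 1)+C\sqrt\varepsilon(1+S).
\end{aligned}
$$

By Proposition 4.1(i), the replacement of $\omega$ by $\zeta$ changes probabilities by at most $C\varepsilon S$. For small $c$ the total error is at most $\delta$. □

A rescaling removes the dependence on $S$ and gives our main result.

**Theorem 5.2.** *Let Assumption 2.4 hold, and let $\delta\in(0,1)$. There exist independent log-concave variables $\zeta_j$, with the same means and variances as the $\eta_j$, such that (5.1) holds with*

$$\mu=C\Delta\log^8\frac{2s}\delta .$$

**Proof.** We may assume $\Delta=1$. Let $\sigma_i$ be the standard deviation of $\xi_i$, and let $\sigma_*=C_2(s/\delta)^2$, with $C_2$ large. Multiply the $i$th row of $B$ by $\gamma_i=\sigma_*/\max(\sigma_*,\sigma_i)$, and put $\beta_j=\max_i|\gamma_iB_{ij}|\le1$. Factors with $\beta_j=0$ play no role, and for them we take $\zeta_j$ normal.

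The remaining variables $\beta_j\eta_j$ are log-concave up to one unit, and the matrix $(\gamma_iB_{ij}/\beta_j)$ has entries in $[-1,1]$. The total variance of these variables is

$$\sum_j\beta_j^2\operatorname{Var}\eta_j\le\sum_i\gamma_i^2\sigma_i^2\le s\sigma_*^2 .$$

Apply Proposition 5.1 to this system, with $\delta/2$, and undo the scaling. We obtain variables $\zeta_j$ for which (5.1) holds with the error $\delta/2$ and with the margin $\mu'/\gamma_i$ in the $i$th row, where

$$\mu'=C\log^8\big(4(s+s\sigma_*^2)/\delta\big).$$

If $\gamma_i<1$, then $(B\zeta)_i$ is log-concave with standard deviation $\sigma_i$, so its density is at most $1/\sigma_i$. Reducing the margin in this row from $\mu'/\gamma_i$ to $\mu'$ changes the probabilities by at most $\mu'/(\gamma_i\sigma_i)=\mu'/\sigma_*$. For a sufficiently large absolute constant $C_2$ we have $s\mu'/\sigma_*\le\delta/2$. With this constant fixed, $\mu'\lesssim\log^8(2s/\delta)$. □

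The variables $\zeta_j$ are explicit. Each is either normal, or an affine image of the sum of $\eta_j^0$ and an independent Laplace variable. They may depend on $B$ and $\delta$, but not on $z$.

Since the distribution function of $B\zeta$ is log-concave, two applications of (5.1) give Jensen's inequality for any number of points.

**Corollary 5.3.** *Under the conditions of Theorem 5.2, for all $z^1,\dots,z^k\in\mathbb R^s$ and all positive $\lambda_1,\dots,\lambda_k$ with sum 1,*

$$F\Big(\sum_j\lambda_jz^j+2\mu\mathbb 1\Big)\ge\prod_j\big(F(z^j)-\delta\big)_+^{\lambda_j}-\delta .$$

## 6 $p$-Efficient Points and Lagrangian Bounds

If $\xi$ is integer, it has finitely many $p$-efficient points $v^j$, $j\in J$, and $\mathcal Z_p=\bigcup_{j\in J}(v^j+\mathbb R^s_+)$ [8]. Thus $\operatorname{co}\mathcal Z_p$ consists of the vectors which dominate a convex combination of $p$-efficient points. The next theorem estimates how far such a vector can be from $\mathcal Z_p$.

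**Theorem 6.1.** *Let Assumption 2.4 hold, let $p\in(0,1)$, and let $\sigma$ be the largest standard deviation of the components of $\xi$.*

*(i) For every $\delta\in(0,p)$,*

$$\operatorname{co}\mathcal Z_p+C\Delta\log^8(2s/\delta)\,\mathbb 1\subset\mathcal Z_{p-\delta}.$$

*(ii) There is a vector $\zeta$ with independent log-concave components such that the convex set $\mathcal C_p=\{z:\mathbb P(B\zeta\le z)\ge p\}$ satisfies*

$$\mathcal C_p+\mu_p\mathbb 1\subset\mathcal Z_p\subset\mathcal C_p-\mu_p\mathbb 1,\qquad\mu_p=C\Delta\log^8\frac{s(1+\sigma/\Delta)}{p(1-p)} .$$

*In particular, $\operatorname{co}\mathcal Z_p+2\mu_p\mathbb 1\subset\mathcal Z_p$.*

**Proof.** Assertion (i) follows from Corollary 5.3, applied with $\delta/2$.

For (ii) we may assume $\Delta=1$. Put

$$t=1+\sigma\sqrt{2/p}+\sigma\sqrt{2s/(1-p)},\qquad\delta=\frac{p(1-p)}{4t}.$$

Let $\zeta$ and $\mu$ be given by Theorem 5.2 for this $\delta$, and let $\hat F$ be the distribution function of $B\zeta$. We claim that, for $p/2\le p'\le p$,

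$$\hat F(z)\ge p'\quad\Longrightarrow\quad\hat F(z+\mathbb 1)\ge p'+\delta.\tag{6.1}$$

Indeed, if $\hat F(z)\ge p/2$, Chebyshev's inequality gives $z_i\ge\mathbb E\xi_i-\sigma\sqrt{2/p}$ for all $i$. A second application gives $\hat F(z+t\mathbb 1)\ge(1+p)/2$. By log-concavity,

$$\hat F(z+\mathbb 1)\ge p'\Big(\frac{1+p}{2p'}\Big)^{1/t}\ge p'\Big(1+\frac{1-p}{2t}\Big)\ge p'+\delta .$$

If $z\in\mathcal C_p$, then (6.1) with $p'=p$, followed by (5.1), gives $F(z+(1+\mu)\mathbb 1)\ge p$. If $z\in\mathcal Z_p$, then (5.1) gives $\hat F(z+\mu\mathbb 1)\ge p-\delta$. By (6.1) with $p'=p-\delta$, we get $z+(1+\mu)\mathbb 1\in\mathcal C_p$. Since $1+\mu\le\mu_p$, both inclusions follow. The last assertion is a consequence of the convexity of $\mathcal C_p$. □

Let us return to (1.1), and write $\mathcal D=\{x:Ax\ge b,\ x\ge0\}$. For $t\in\mathbb R$ define

$$
\begin{aligned}
F^*(t)&=\inf\{c^Tx:\ x\in\mathcal D,\ Tx-t\mathbb 1\in\mathcal Z_p\},\\
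D^*(t)&=\inf\{c^Tx:\ x\in\mathcal D,\ Tx-t\mathbb 1\in\operatorname{co}\mathcal Z_p\},\\
C^*(t)&=\inf\{c^Tx:\ x\in\mathcal D,\ Tx-t\mathbb 1\in\mathcal C_p\}.
\end{aligned}
$$

The optimal value of (1.1) is $F^*(0)$. If $\xi$ is integer and (1.1) has a solution, $D^*(0)$ is the best Lagrangian bound, which is computed by the cone generation method [8]. Let $l_i$ be the smallest number with $\mathbb P(\xi_i\le l_i)\ge p$.

**Corollary 6.2.** *Under the conditions of Theorem 6.1,*

$$F^*(-2\mu_p)\le D^*(0)\le F^*(0)\le D^*(2\mu_p),\qquad C^*(-\mu_p)\le F^*(0)\le C^*(\mu_p).$$

*Every feasible point of the problem defining $D^*(2\mu_p)$, or of the problem defining $C^*(\mu_p)$, is feasible for (1.1). If, in addition, $b\ge0$ and $l=\min_il_i>0$, then*

$$F^*(0)\le\Big(1+\frac{2\mu_p}{l}\Big)D^*(0).$$

**Proof.** The first assertions restate the inclusions of Theorem 6.1(ii). For the last one, let $x\in\mathcal D$ and $Tx\in\operatorname{co}\mathcal Z_p$. Then $Tx\ge l\mathbb 1$. For $\theta=1+2\mu_p/l$ we have $\theta x\in\mathcal D$ and $T(\theta x)\ge Tx+2\mu_p\mathbb 1$. Hence $\theta x$ is feasible for (1.1). □

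So the convex hull problem, with a margin added to its right hand side, yields a feasible solution of (1.1) whenever it is itself feasible. No further search among the $p$-efficient points is needed. Alternatively, the bounds $C^*(\pm\mu_p)$ avoid the discrete subproblem $\min\{u^Tz:z\in\mathcal Z_p\}$ altogether, because they come from convex problems.

## 7 Necessity of the Margin

One might hope that an absolute constant, or rounding up to integers, would suffice in Theorem 6.1. This is not so, even if a large loss of probability is accepted.

**Proposition 7.1.** *For all $p,\varepsilon\in(0,1)$ there is $\gamma>0$ such that the following holds for all sufficiently large $N$. Let $\eta$ be uniform on $\{0,1\}^N$, and let the rows of $B$ be all $s=2^N$ zero-one vectors. Then there is $z\in\operatorname{co}\mathcal Z_p$ with*

$$F\big(z+\gamma\sqrt{\log_2s}\;\mathbb 1\big)\le\varepsilon .$$

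**Proof.** Index the rows by the sets $I\subset\{1,\dots,N\}$, and let $E=\{j:\eta_j=1\}$. Then $\xi_I=|E\cap I|$. Put $t=1/(2\sqrt{1-p})$. For every set $J\subset\{1,\dots,N\}$ define

$$d_J(I)=\big(|I\cap J|-|J|/2-t\sqrt N\big)_+,\qquad z^J_I=|I|-d_J(I).$$

We have $d_J(I)\le d_J(E)+|I\setminus E|$. Thus $d_J(E)=0$ implies $\xi\le z^J$. By Chebyshev's inequality $d_J(E)=0$ has probability at least $p$, so $z^J\in\mathcal Z_p$.

Let $z$ and $\bar d$ be the averages of $z^J$ and $d_J$ over all $J$. For fixed $I$ and uniformly distributed $J$, the variable $|I\cap J|-|J|/2$ has the law of $(2|I|-N+S_N)/4$, where $S_N$ is a sum of $N$ independent signs. Put $t'=1/(2\sqrt\varepsilon)$. If $|I|\ge N/2-t'\sqrt N$, then

$$\bar d(I)\ge\mathbb E\big(S_N/4-(t+t'/2)\sqrt N\big)_+\ge2\gamma\sqrt N .$$

By the central limit theorem, the last inequality holds for large $N$, with $\gamma>0$ depending only on $p$ and $\varepsilon$.

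Suppose that $\xi\le z+\gamma\sqrt N\,\mathbb 1$. The row $I=E$ gives $\bar d(E)\le\gamma\sqrt N$, and hence $|E|<N/2-t'\sqrt N$. By Chebyshev's inequality this event has probability at most $\varepsilon$. □

For $\Delta=1$ and fixed $p$ and $\delta$, the smallest margin which is valid in Theorem 6.1(i) for all models therefore lies between constant multiples of $\sqrt{\log s}$ and $\log^8s$, for large $s$. We do not know the correct exponent, nor whether $\sigma$ can be removed from Theorem 6.1(ii).

## References

[1] P.M. Aronow and P. Lopatto, Optimal Central Limit Theorem for Bounded Random Variables in High Dimensions, arXiv:2609.07067 (2026).

[2] A. Barvinok, Brunn–Minkowski Inequalities for Contingency Tables and Integer Flows, *Advances in Mathematics* 211 (2007) 105–122.

[3] C. Borell, Convex Measures on Locally Convex Spaces, *Arkiv för Matematik* 12 (1974) 239–252.

[4] H.J. Brascamp and E.H. Lieb, On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation, *Journal of Functional Analysis* 22 (1976) 366–389.

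[5] V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors, *Annals of Statistics* 41 (2013) 2786–2819.

[6] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, Sharp High-Dimensional Gaussian Approximations over Rectangles without Covariance Restrictions, arXiv:2611.21474 (2026).

[7] A. De, S. Nadimpalli and R.A. Servedio, Gaussian Approximation of Convex Sets by Intersections of Halfspaces, arXiv:2311.08575 (2023).

[8] D. Dentcheva, A. Prékopa and A. Ruszczyński, On Stochastic Integer Programming under Probabilistic Constraints, preprint. See also: Concavity and Efficient Points of Discrete Distributions in Probabilistic Programming, *Mathematical Programming* 89 (2000) 55–77.

[9] D. Halikias, B. Klartag and B.A. Slomka, Discrete Variants of Brunn–Minkowski Type Inequalities, arXiv:1911.04392 (2019).

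[10] B. Klartag and J. Lehec, Poisson Processes and a Log-Concave Bernstein Theorem, *Studia Mathematica* 247 (2019) 85–107.

[11] J. Leake and M. Mohammadi Yekta, Log-Concavity and Approximate Counting for Totally Unimodular Polytopes, arXiv:2609.39917 (2026).

[12] M.E. Lopes and R. Masini, High-Dimensional Gaussian and Bootstrap Approximation: Near $1/\sqrt n$ Rates with General Covariance, arXiv:2611.17923 (2026).

[13] L. Lovász and S. Vempala, The Geometry of Logconcave Functions and Sampling Algorithms, *Random Structures and Algorithms* 30 (2007) 307–358.

[14] B. Maurey, Some Deviation Inequalities, *Geometric and Functional Analysis* 1 (1991) 188–197.

[15] M. Meyer and M. Woodroofe, On the Degrees of Freedom in Shape-Restricted Regression, *Annals of Statistics* 28 (2000) 1083–1104.

[16] F. Nazarov, On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics Vol. 1807, Springer-Verlag, Berlin, 2003, pp. 169–187.

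[17] R. O'Donnell, R.A. Servedio and L.-Y. Tan, Fooling Polytopes, *Journal of the ACM* 69 (2022), Article 9.

[18] A. Prékopa, On Logarithmic Concave Measures and Functions, *Acta Sci. Math. (Szeged)* 34 (1973) 335–343.

[19] A. Prékopa, Dual Method for the Solution of a One-Stage Stochastic Programming Problem with Random RHS Obeying a Discrete Probability Distribution, *Zeitschrift für Operations Research* 34 (1990) 441–461.

[20] A.Yu. Zaitsev, On the Gaussian Approximation of Convolutions under Multidimensional Analogues of S.N. Bernstein's Inequality Conditions, *Probability Theory and Related Fields* 74 (1987) 535–566.
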